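\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mag}{\operatorname{Mag}}
\newcommand{\HV}{\operatorname{HV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{The Boundary Structure of Magnitude-Optimal Sets:\\ Sharp Laws for Optimal $\mu$-Distributions in All Dimensions}
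\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how Pareto front approximations that maximize the \emph{magnitude} indicator populate the boundary of the front, for any number $d$ of objectives. The results apply equally to hypervolume with any anchor point strictly below the front. For every set $S$ of $k\ge2$ objectives, an optimal $\mu$-point set yields
\[
(c_S+o(1))\,\mu^{\frac{d(k-1)}{k(d-1)}}
\]
nondominated vectors when only the objectives in $S$ are kept. We find the constant $c_S$, the limiting density of these vectors, and the remaining hypervolume gap of the subproblem. All three are explicit in the front and the anchor point, up to one universal constant per dimension. The theorem covers linear and spherical fronts and the fronts of all nondegenerate smooth strongly concave problems.

On the simplex, almost all of these points lie exactly on the corresponding face. In three objectives each edge carries order $\mu^{3/4}$ points, against order $\mu^{1/2}$ for a Das--Dennis grid. If the anchor recedes like $\mu^\alpha$, the whole population collapses onto faces of decreasing dimension, with thresholds $\alpha=1/(k(k-1))$. We also settle Emmerich's conjecture on Das--Dennis grids: they satisfy the first-order conditions for magnitude, but from level three on they are not local maximizers.
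\end{abstract}

\section{Introduction}

A quality indicator encodes a preference among finite approximations of a Pareto front. This preference can be read off from the \emph{optimal $\mu$-distributions}, the sets of $\mu$ points that maximize the indicator. For hypervolume in two objectives they are well understood. Auger et al.~\cite{ABBZ} derived their limiting density and studied when the two extreme points are included, Brockhoff~\cite{Brockhoff} solved linear fronts exactly, and Bringmann and Friedrich~\cite{BF} proved approximation guarantees. With three or more objectives the boundary of the front is much richer. It consists of the Pareto fronts of the subproblems obtained by dropping objectives, and these compete with the interior for the available points.

Emmerich~\cite{Emmerich} introduced the magnitude of the dominated set as a strictly Pareto-compliant indicator that rewards this boundary. His computations suggested that complete Das--Dennis grids~\cite{DasDennis} play a special role for it. He stated a conjecture on their stationarity and asked for a theory of magnitude-optimal $\mu$-distributions. The corresponding question for hypervolume concerns the effect of the reference point. Auger, Bader, and Brockhoff~\cite{ABB} obtained first results for three objectives. Ishibuchi et al.~\cite{Ishibuchi} observed numerically that points migrate to the boundary as the reference point moves away. Shang et al.~\cite{Shang} solved certain fronts made of line segments and showed that Das--Dennis grids are not always hypervolume-optimal. Wittmann and Boehmer~\cite{WB} explained the migration qualitatively by decomposing hypervolume into projections. To our knowledge, not even the order of growth of the number of boundary points was known for a full-dimensional front with $d\ge3$.

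We maximize all objectives and, following~\cite{Emmerich}, call the reference point the \emph{anchor point}. We say that $y$ \emph{dominates} $z$ if $y\ge z$ coordinatewise. A \emph{front} is an infinite compact set $P\subseteq\R^d$ in which no point dominates a different one. For $S\subseteq[d]=\{1,\dots,d\}$ we write $y_S=\pi_Sy$ for the coordinate projection. For a finite set $A\subseteq P$, we let $A_S$ be the set of maximal elements of $\pi_SA$. Thus $A_S$ is the approximation that $A$ provides for the subproblem with objectives $S$.

\begin{example}[Ten points on a triangle]
Consider the front $y_1+y_2+y_3=1$, $y\ge0$. The level-three Das--Dennis grid consists of nine boundary points and the centroid, and by formula~\eqref{eq:mag} below its magnitude is $\frac{11}{4}+\frac1{216}$. Delete the centroid and place five equally spaced points on one edge instead of four. The corresponding shadow area grows from $1/3$ to $3/8$, and the magnitude rises to $\frac{11}{4}+\frac1{96}$. So the grid has too few points on its edges. For large $\mu$ it is off by a power of $\mu$. It has about $\sqrt{2\mu}$ points per edge, whereas Corollary~\ref{cor:simplex} shows that an optimal set has between $2.37\,\mu^{3/4}$ and $2.45\,\mu^{3/4}$.
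\end{example}

Our main result, Theorem~\ref{thm:main}, gives the general law. For an optimal set $A$ and $|S|=k\ge2$, the points of $A_S$ have asymptotic density
\[
\Bigl(\frac{\gamma_k}{(k-1)\lambda}\prod_{j\notin S}(y_j-r_j)\Bigr)^{\frac{k-1}{k}}\Bigl(\prod_{i\in S}\nu_i\Bigr)^{\frac1k}
\]
on the front of the subproblem. Here $\nu$ is the unit normal of that front, $y$ is the corresponding point of $P$, $r$ is the anchor, and $\gamma_k$ is a universal constant. The number $\lambda$, an explicit multiple of $\mu^{-d/(d-1)}$, is the same for all $S$.

For $S=[d]$ this is a statement of the type of Zador's theorem in quantization~\cite{GL,Gruber}, and for $d=2$ it is the density of~\cite{ABBZ}. We need that case to identify $\lambda$, but our subject is $S\neq[d]$. There the points in question are a vanishing fraction of the population and account for a vanishing fraction of the indicator gap. The leading asymptotics of the optimal value therefore say nothing about them. Instead, we exchange points between small windows on subfronts of different dimensions, and use a few \emph{guard points} to keep each exchange local. The tiling argument for $\gamma_k$ and the use of hole and crowding estimates are adapted from quantization theory.

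\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item On every front, an optimal set approximates each $k$-objective subproblem with additive error $O(\mu^{-d/(k(d-1))})$ (Theorem~\ref{thm:universal}).
\item On a broad class of fronts, we determine the asymptotic number, density, and hypervolume gap of the points serving each subproblem (Theorem~\ref{thm:main}).
\item On the simplex and similar fronts, almost all of these points lie exactly on coordinate faces (Theorem~\ref{thm:faces}).
\item On the simplex, we find the successive transitions caused by a receding anchor (Theorem~\ref{thm:collapse}).
\item We prove the vertex part of the Das--Dennis conjecture of~\cite{Emmerich} and disprove its other part (Proposition~\ref{prop:DD}).
\end{enumerate}

Section~2 fixes the setting and Section~3 treats arbitrary fronts. Section~4 develops the local estimates, which Section~5 combines into the main theorem. Sections~6--8 turn to the simplex, and Section~9 concludes.

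\section{Preliminaries on magnitude and subfronts}

We first reduce magnitude to hypervolume. We then describe the fronts covered by the main theorem and define the constants $\gamma_k$. Throughout, $\|\cdot\|$ is the maximum norm, $|\cdot|$ is the Euclidean norm of a vector, $\1$ is the all-ones vector, and $\1_S=\sum_{i\in S}e_i$. The letters $c,C$ denote positive constants that do not depend on $\mu$ and may change from line to line.

\myparagraph{Magnitude as a shifted hypervolume}

Let $\dn X$ be the set of vectors dominated by a point of $X$, and put $\HV_r(X)=\vol\{y\in\dn X:y\ge r\}$. For a finite nonempty $A\subseteq[0,\infty)^d$, let $\Mag(A)$ be the $\ell_1$ magnitude of $\bigcup_{a\in A}[0,a]$. The only fact about magnitude that we use is the projection formula~\cite[Theorem~3.3]{Emmerich}
\begin{equation}\label{eq:mag}
\Mag(A)=\sum_{S\subseteq[d]}2^{-|S|}\HV_0(\pi_SA),
\end{equation}
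in which the term for $S=\emptyset$ is $1$. Sorting the vectors $y\ge-\rho\1$ by their set of positive coordinates gives, for $\rho>0$,
\begin{equation}\label{eq:shift}
\HV_{-\rho\1}(A)=\sum_{S\subseteq[d]}\rho^{\,d-|S|}\HV_0(\pi_SA);
\end{equation}
compare~\cite[Section~4.2]{WB}. Hence $\Mag(A)=2^{-d}\HV_{-2\cdot\1}(A)$.

We therefore fix a front $P$ and an anchor $r$ with $p\ge r+\rho_0\1$ for all $p\in P$ and some $\rho_0>0$. A set is \emph{optimal} if it maximizes $\HV=\HV_r$ among subsets of $P$ with at most $\mu$ points. Optimal sets exist by compactness. They have exactly $\mu$ points, because every new point of $P$ adds volume. Magnitude is the case $r=-2\cdot\1$.

\myparagraph{Subfronts}

Put $D=\dn P$ and $D_S=\pi_SD$. The \emph{depth} of $v\in\R^S$ is
\[
\dep_S(v)=\max_{p\in P}\min_{i\in S}(p_i-v_i)=\max\{s:v+s\1\in D_S\}.
\]
Its zero set is $\partial D_S$, which is a Lipschitz graph in the direction $\1$. We call $P_S=\pi_SP\cap\partial D_S$ the \emph{subfront} of $S$, and write $\sigma$ for surface measure on $\partial D_S$. For $u\in\partial D_S$ let
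\[
\Cp_S(u,t)=\{p\in P:\|p_S-u\|\le t\}.
\]
Suprema of sets of vectors are taken coordinatewise.

\begin{definition}
Let $|S|\ge2$. A point of $\partial D_S$ is \emph{regular} if it has a neighborhood $U$ in $\partial D_S$ such that, for some $C,t_0>0$:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $U$ is a $C^1$ hypersurface whose outer unit normal $\nu$ has positive coordinates;
\item $\sup\Cp_S(u,t)-Cte_i\in D$ for all $u\in U$, $i\in S$, and $0<t\le t_0$.
\end{enumerate}
The front $P$ is \emph{tame} if for every $S$ with $|S|\ge2$:
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $\sigma(P_S)>0$, and $\sigma$-almost every point of $P_S$ is regular;
\item for each $\eta>0$ there are $N,t_0>0$ such that every $\Cp_S(u,t)$ with $u\in\partial D_S$ and $0<t\le t_0$ splits into at most $N$ parts $X$ with $\sup X-\eta t\1_S\in D$.
\end{enumerate}
\end{definition}

Conditions (R2) and (T2) say that nearby, almost optimal solutions of a subproblem can be merged at a small cost in the objectives of that subproblem.

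Let $\Gamma$ be a compact set of regular points. For $u\in\Gamma$ and small $t$,
\begin{equation}\label{eq:trade}
v\in D_S,\quad v\ge u-t\1\qquad\Longrightarrow\qquad\|v-u\|\le Ct .
\end{equation}
Otherwise $D_S$ would contain $u-t\1+Cte_i$ for some $i$, which (R1) excludes for large $C$. In particular $u$ is maximal in $D_S$, so it has a preimage in $P$. Letting $t\to0$ in (R2) shows that the supremum of all preimages lies in $D$. Hence the preimage is unique, and we denote it by $\varphi_S(u)$. By compactness, uniformly for $u\in\Gamma$ and $p\in P$,
\begin{equation}\label{eq:lift}
\|p_S-u\|\to0\qquad\Longrightarrow\qquad\|p-\varphi_S(u)\|\to0 .
\end{equation}

\begin{proposition}[two classes of tame fronts]\label{prop:tame}
The following fronts are tame.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Transversal fronts} $\{y\ge0:\Phi(y)=1\}$, where $\Phi$ is $C^1$ on $[0,\infty)^d$ with positive partial derivatives, $\Phi(0)<1$, and $\{\Phi\le1\}$ is bounded.
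\item The sphere $\{y\ge0:|y|=1\}$, and the Pareto front of any $F:\R^n\to\R^d$ with strongly concave $C^2$ components whose Jacobian has rank $d-1$ at every efficient point.
\end{enumerate}
\end{proposition}

\begin{proof}
For (T2) it suffices to find a function $\vartheta(t)$ such that, for small $t$, every cap has diameter at most $C\vartheta(t)$ and its points $p$ satisfy
\begin{equation}\label{eq:T2}
p-\eta t\1_S+c\eta\vartheta(t)\1_{S^c}\in D\qquad(0<\eta<1).
\end{equation}
Indeed, split the cap by a grid of mesh $\eta t$ in the coordinates of $S$ and mesh $c\eta\vartheta(t)$ in the others. The number of parts is bounded in terms of $\eta$, and each part $X$ has $\sup X-2\eta t\1_S\in D$.

(a) Here $D=\{y:\Phi(y^+)\le1\}$, where $y^+$ is the positive part, and $P_S$ is the projection of the face $\{p\in P:p_{S^c}=0\}$. On bounded sets the partial derivatives of $\Phi$ lie between two positive constants. A point $p\in\Cp_S(u,t)$ has $\Phi(p_S,0)\ge1-Ct$, so $p_j\le Ct$ for $j\notin S$ and $p_i\ge c$ for some $i\in S$. This gives the diameter bound and~\eqref{eq:T2} with $\vartheta(t)=t$. The same bounds give (R1) and (R2) at all points of $P_S$ with positive coordinates. The other points of $P_S$ form a null set.

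(b) Here $D$ is convex. For a weight vector $w\ge0$ with $\sum w_i=1$, let $p(w)$ maximize $w\cdot p$ on $P$. Uniformly in $w$,
\begin{align}
w\cdot(p(w)-p)&\ge c\,|p(w)-p|^2&&(p\in P),\label{eq:outer}\\
p(w)+z-C|z|^2\1&\in D&&(z\perp w,\ |z|\le c).\label{eq:inner}
\end{align}
For the sphere both are immediate. For $F$, the first follows from strong concavity and the Lipschitz continuity of $F$ on the compact efficient set. The second follows from Taylor's formula, since the Jacobian at the maximizer of $w\cdot F$ maps onto $w^\perp$ with a uniformly bounded right inverse.

Let $u\in\partial D_S$, and let $w$ be a supporting normal of $D_S$ at $u$, viewed as a weight vector vanishing off $S$. For $p\in\Cp_S(u,t)$ the number $s=w\cdot(p(w)-p)$ lies in $[0,t]$, so $|p-p(w)|\le C\sqrt t$ by~\eqref{eq:outer}. Apply~\eqref{eq:inner} to $z=p-p(w)+s\1_S+\sqrt t\,\1_{S^c}$. This gives $p-Ct\1_S+\frac12\sqrt t\,\1_{S^c}\in D$ for small $t$. Convex combinations with $p$ yield~\eqref{eq:T2} with $\vartheta(t)=\sqrt t$.

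The case $t=0$ shows that $P_S$ consists of the points $p(w)_S$ with $w$ vanishing off $S$. Adding two instances of~\eqref{eq:outer} shows that $p(w)$ is Lipschitz in $w$. So the weights with $w_i=0$ for some $i\in S$ give a null set. Let $w$ be positive on $S$. By~\eqref{eq:inner} it is the only supporting normal at $p(w)_S$. Any supporting normal $w'$ at a nearby boundary point is also positive on $S$. That point is therefore $p(w')_S$, and its normal is again unique. By convexity this proves (R1). For (R2), apply~\eqref{eq:inner} to $z=B\sqrt t\,\1_{S^c}+B't(\1_S-e_i/w_i)$, choosing first $B$ and then $B'$ large.
\end{proof}

\myparagraph{The flat model}

For $k\ge2$ let $\HH=\{z\in\R^k:\sum z_i=0\}$, with Lebesgue measure $dz$ in the first $k-1$ coordinates. Let $Q_L\subseteq\HH$ be the cube where these coordinates lie in $[0,L]$. Each $x\in\R^k$ is uniquely $z-s\1$ with $z\in\HH$, and $dx=k\,ds\,dz$. A finite set $X\subseteq\HH$ dominates $z-s\1$ exactly when $s\ge s_X(z):=\min_{x\in X}\max_i(z_i-x_i)$. Define
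\[
q_k(n)=\inf_{|X|\le n}\ k\int_{Q_1}s_X(z)\,dz,
\qquad
\gamma_k=\inf_{n\ge1}n^{1/(k-1)}q_k(n).
\]
By scaling, $L^kq_k(n)$ is the infimum of the volume that $n$ points leave undominated below $Q_L$.

\begin{lemma}[quantization constant]\label{lem:gamma}
One has $n^{1/(k-1)}q_k(n)\to\gamma_k$ and
\[
\tfrac{k-1}{k}\bigl((k-1)!\bigr)^{1/(k-1)}\le\gamma_k\le\tfrac{k-1}{2}.
\]
In particular $\gamma_2=1/2$ and $2\sqrt2/3\le\gamma_3\le1$.
\end{lemma}

\begin{proof}
Tile $Q_1$ by $m^{k-1}$ subcubes and give each a scaled copy of the same configuration. This shows $q_k(nm^{k-1})\le q_k(n)/m$. Since $q_k$ is nonincreasing, the limit exists and equals the infimum. The set $\{ks_X\le t\}$ is a union of at most $n$ simplices of measure $t^{k-1}/(k-1)!$. Hence $q_k(n)\ge\int_0^\infty(1-nt^{k-1}/(k-1)!)^+dt$, which gives the lower bound. The integer points of $\HH$ have density one. Over $(x_1,\dots,x_{k-1})$ they leave an interval of length $\sum_{i<k}(\lceil x_i\rceil-x_i)$ undominated, and the mean of this length is $(k-1)/2$.
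\end{proof}

\section{Accuracy on subproblems for arbitrary fronts}

We begin with estimates that need no regularity. From here through Section~6, $A$ is an optimal set and $\mu$ is large. Put
\[
\beta=\max_{p\in P}\HV(A\cup\{p\})-\HV(A)>0,\qquad h_k=\beta^{1/k}.
\]
The length $h_k$ will turn out to be the order of the spacing on subfronts with $k$ objectives. The \emph{loss} in passing from $A$ to another set $A'$ is $\ell=\vol\{y\ge r:y\in\dn A\setminus\dn A'\}$. For every $X$,
\begin{equation}\label{eq:loss}
\HV(A'\cup X)\ge\HV(A\cup X)-\ell .
\end{equation}
The \emph{exclusive region} of $a\in A$ is $E(a)=[r,a]\setminus\dn(A\setminus\{a\})$.

\begin{lemma}[no deep holes]\label{lem:holes}
Every $a\in A$ has $\vol E(a)\ge\beta$, and $\beta\to0$. Let $K_0=\max(1,\rho_0^{-d})$ and $|S|=k\ge1$. Then every $v$ with $\dep_S(v)>K_0h_k$ is dominated by $\pi_SA$, and every point of $A_S$ has depth at most $K_0h_k$.
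\end{lemma}

\begin{proof}
Replacing $a$ by the best new point cannot improve $A$, so~\eqref{eq:loss} gives $\vol E(a)\ge\beta$. Exclusive regions are disjoint, so $\beta\le C/\mu$.

Suppose that $v\notin\dn\pi_SA$ and $p_S\ge v+s\1$, with $p\in P$ and $0<s\le\rho_0$. Adding $p$ gains the box with sides $[p_i-s,p_i]$ for $i\in S$ and $[r_j,p_j]$ for $j\notin S$. Thus $\rho_0^{d-k}s^k\le\beta$, and so $\min(\dep_S(v),\rho_0)\le K_0h_k$. As $h_k\to0$, this proves the claim about $v$. If a point $v\in A_S$ had larger depth, then $v+\varepsilon\1$ would be dominated for small $\varepsilon$, contradicting maximality.
\end{proof}

\begin{theorem}[simultaneous approximation of all subproblems]\label{thm:universal}
For every front and every $S$ with $|S|=k\ge1$,
\[
\max_{p\in P}\min_{a\in A}\max_{i\in S}(p_i-a_i)\le C\mu^{-\frac{d}{k(d-1)}} .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:holes} the left side is at most $K_0\beta^{1/k}$. Put $t=K_0h_d$. The layer $\{y\ge r:0\le\dep_{[d]}(y)\le2t\}$ has volume at most $Ct$. We claim that each $E(a)$ meets it in volume at least $\beta$. This is clear if $E(a)$ lies in the layer. Otherwise some $y\in E(a)$ has depth greater than $2t$. Then $y+t\1$ is dominated by a point of $A$, which must be $a$. So $E(a)$ contains the cube $a-[0,t]^d$, which lies in the layer and has volume at least $\beta$. It follows that $\mu\beta\le C\beta^{1/d}$, that is, $\beta\le C\mu^{-d/(d-1)}$.
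\end{proof}

\section{Local exchange estimates}

We now assume that $P$ is tame and study modifications of $A$ near one subfront. Fix $S$ with $|S|=k\ge2$, write $h=h_k$, and let $\Gamma\subseteq P_S$ be a compact set of regular points. Constants may depend on $\Gamma$, and all estimates are uniform for $u\in\Gamma$.

\myparagraph{Guards and crowding}

A point near a subfront may also cover volume far from it. The first lemma protects that volume when points are removed.

\begin{lemma}[guards]\label{lem:guards}
For $u\in\Gamma$ and small $t$, there are at most $k$ points in $\Cp_S(u,Ct)$ that together dominate every $y\in\dn\Cp_S(u,t)$ with $\|y_S-u\|>Ct$.
\end{lemma}

\begin{proof}
Let $C_0\ge1$ be a constant for (R2). For $i\in S$ choose $p^{(i)}\in P$ dominating $\sup\Cp_S(u,t)-C_0te_i$. By~\eqref{eq:trade} it lies in $\Cp_S(u,Ct)$, and we may take $C\ge C_0$. Any $y$ as in the statement has $y_S\le u+t\1$. Hence $y_i<u_i-C_0t$ for some $i\in S$, and then $y\le p^{(i)}$.
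\end{proof}

\begin{lemma}[no crowding]\label{lem:crowd}
For each $b>0$, the number of points of $A$ in $\Cp_S(u,bh)$ is bounded, uniformly in $\mu$ and $u\in\Gamma$.
\end{lemma}

\begin{proof}
Let $t=bh$. Replace these points by the guards and by $N$ points of $P$ that dominate $\Cp_S(u,t)-\eta t\1_S$, as provided by (T2). The lost region lies in $\{\|y_S-u\|\le Ct\}$ and meets each line of direction $\1_S$ in length at most $C\eta t$. So the loss is at most $C\eta t^k$, which is below $\beta/2$ for a suitable $\eta=\eta(b)$. If more than $N+k$ points had been removed, we could also add the best new point. By~\eqref{eq:loss} this would improve $A$.
\end{proof}

\begin{lemma}[value of spare points]\label{lem:spare}
For every integer $0\le m\le c\,h_d^{-(d-1)}$ there is a set $X\subseteq P$ of $m$ points with $\HV(A\cup X)\ge\HV(A)+c\beta m$.
\end{lemma}

\begin{proof}
Near a regular point of $P=P_{[d]}$ choose $m$ points $u_j\in P$ at mutual distances greater than $4h_d$. By Lemma~\ref{lem:crowd}, boundedly many points of $A$ lie within $2h_d$ of $u_j$. Comparing surface areas, we find $p_j\in P$ within $h_d$ of $u_j$ and at distance at least $c_1h_d$ from $A$. By~\eqref{eq:trade}, for a small constant $c_2$ the cubes $p_j-[0,c_2h_d]^d$ do not meet $\dn A$. They are also pairwise disjoint.
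\end{proof}

Let $Z$ be the set of nonregular points of $P_S$. It is compact and $\sigma$-null.

\begin{lemma}[few points near the nonregular set]\label{lem:tight}
\[
\lim_{\zeta\to0}\ \limsup_{\mu\to\infty}\ h^{k-1}\,\bigl|\{v\in A_S:\operatorname{dist}(v,Z)<\zeta\}\bigr|=0 .
\]
\end{lemma}

\begin{proof}
Let $R\subseteq A$ consist of the points that project to the set being counted. Their projections have depth at most $K_0h$. Project along $\1$ onto $\HH$ and tile $\HH$ by cubes of side $h$. The image of $Z$ is compact and null. So for large $\mu$, the set $R$ is covered by $\varepsilon(\zeta)h^{-(k-1)}$ caps of radius $Ch$, where $\varepsilon(\zeta)\to0$ as $\zeta\to0$.

By (T2) we can replace $R$ by at most $N(\eta)\varepsilon(\zeta)h^{-(k-1)}$ points that dominate $R-C\eta h\1_S$. The loss is at most $C\eta h$. By Lemma~\ref{lem:spare} it is outweighed by $m=\lceil C'\eta h^{-(k-1)}\rceil$ spare points, for a suitable constant $C'$. This $m$ is admissible for small $\eta$, since $h_k^{-(k-1)}\le h_d^{-(d-1)}$. Optimality and~\eqref{eq:loss} now give
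\[
|R|\le\bigl(N(\eta)\varepsilon(\zeta)+C'\eta\bigr)h^{-(k-1)}+1 .
\]
Let $\mu\to\infty$, then $\zeta\to0$, and then $\eta\to0$.
\end{proof}

\myparagraph{Windows}

At a regular point $u$ define
\[
\omega_S(u)=\prod_{j\notin S}\bigl(\varphi_S(u)_j-r_j\bigr),
\]
with $\omega_{[d]}=1$. Introduce rescaled coordinates $x=T_uv$ on $\R^S$ by
\[
x_i=b_u\,\nu_i(u)\,(v_i-u_i),\qquad b_u^k=\frac{\omega_S(u)}{\beta\prod_i\nu_i(u)} .
\]
Then $\omega_S(u)\,dv=\beta\,dx$. The map $T_u$ sends the tangent plane at $u$ to $\HH$. We have $dv=d\sigma\,d(\nu\cdot v)$ and $dx=dz\,d(\sum x_i)$, so on that plane
\begin{equation}\label{eq:J}
dz=J(u)\,d\sigma,\qquad J(u)=\Bigl(\frac{\omega_S(u)}{\beta}\Bigr)^{\frac{k-1}{k}}\Bigl(\prod_i\nu_i(u)\Bigr)^{\frac1k}.
\end{equation}

Write $x=z-s\1$ as before. By (R1), on every bounded set $T_u\partial D_S$ is a graph $s=o(1)$ as $\mu\to\infty$. Hence there is a constant $K$ such that, on every bounded set and for large $\mu$, points with $s\ge K-1$ come from points of depth greater than $K_0h$. By Lemma~\ref{lem:holes} they are dominated by $X_A:=T_u\pi_SA$. For the \emph{window} $W=\{z-s\1:z\in Q_L,\ |s|\le K\}$ put
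\[
n=|\{a\in A:T_ua_S\in W\}|,\qquad n'=|W\cap T_uA_S|,\qquad g=\vol\bigl((W\cap T_uD_S)\setminus\dn X_A\bigr).
\]

\begin{lemma}[window replacement]\label{lem:window}
There are constants $c,C$, independent of $L$ and $m$, such that for every large $L$, every $m\ge1$, and all $\mu\ge\mu_0(L,m)$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $cL^{k-1}\le n'\le n\le CL^{k-1}$ and $g\ge\gamma_k(L-C)^k(n')^{-1/(k-1)}-1$;
\item the $n$ points can be replaced by at most $m+k$ points of $P$ so that $\HV$ changes by at least
\[
\beta\bigl(g-L^kq_k(m)-CL^{k-2}\bigr).
\]
\end{enumerate}
The replacement and its estimate involve only points of $P$ within $o(1)$ of $\varphi_S(u)$.
\end{lemma}

\begin{proof}
Let $z$ range over a bounded set and let $|s|\le K$. By~\eqref{eq:trade}, a point $z'-s'\1\in X_A$ that dominates $z-s\1$ also lies in a bounded set, so $s'\ge-o(1)$. Since $z'-z\ge(s'-s)\1$ and $z'-z\in\HH$, we obtain
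\begin{equation}\label{eq:near}
\|z'-z\|\le C_1:=k(K+1).
\end{equation}

(i) Let $X'\subseteq\HH$ be the projection of $W\cap T_uA_S$ along $\1$. Suppose $z\in Q_L$ has distance more than $C_1$ from the boundary of $Q_L$. If $z-s\1$ with $|s|\le K$ is dominated by $X_A$, then by~\eqref{eq:near} it is dominated by a point of $W\cap T_uA_S$. Thus $s\ge s_{X'}(z)-o(1)$. Integrating over a cube of side $L-C$ gives $g\ge(L-C)^kq_k(n')-o(1)$, which implies the bound for $g$. As $g\le2kKL^{k-1}$, the lower bound for $n'$ follows. The $n$ points are covered by $CL^{k-1}$ caps of radius $Ch$. So Lemma~\ref{lem:crowd}, applied to a slightly larger set $\Gamma$, bounds $n$.

(ii) Fix $X\subseteq\HH$ with $|X|\le m$ and $k\int_{Q_L}s_X\le L^kq_k(m)+1$. Move each point of $X$ by $o(1)$ along $\1$ onto $T_u\partial D_S$, and lift it to $P$ by $\varphi_S\circ T_u^{-1}$. Form $A'$ by removing the $n$ points and inserting these lifts, together with the guards of a cap of radius $O(h)$ that contains the removed points.

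By Lemma~\ref{lem:guards} there is a cube $B\supseteq T_u^{-1}W$, centered at $u$ and of side $O(h)$, such that nothing is lost where $y_S\notin B$. By~\eqref{eq:trade} and~\eqref{eq:lift}, each $p\in P$ whose projection dominates some $v\in B$ is within $o(1)$ of $\varphi_S(u)$. Therefore the fiber of $\{y\in\dn A:y\ge r\}$ over $v\in B$ has volume $\omega_S(u)+o(1)$ if $v\in\dn\pi_SA$, and is empty otherwise. The same holds for $A'$. Consequently
\[
\HV(A')-\HV(A)\ge\beta\bigl(\vol(T_uB\cap\dn X_{A'})-\vol(T_uB\cap\dn X_A)-o(1)\bigr).
\]
We estimate the difference on the right along the lines $z+\R\1$.
\begin{itemize}[leftmargin=2em]
\item The lines with $z\in Q_L$ contribute at least $g-L^kq_k(m)-1-o(1)$.
\item Suppose $z$ has distance more than $C_1$ from $Q_L$. By~\eqref{eq:near}, the dominated points $z-s\1$ with $|s|\le K$ remain dominated. They include $z-K\1$, so nothing is lost on this line.
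\item The remaining $z$ form a set of measure at most $CL^{k-2}$. Each is within bounded distance of a point of the previous kind, so $z-C\1$ remains dominated. These lines lose at most $CL^{k-2}$.
\end{itemize}
Adding the three contributions proves (ii). All points used in the argument project to within $O(h)$ of $u$, so the last assertion follows from~\eqref{eq:lift}.
\end{proof}

\section{Optimal \texorpdfstring{$\mu$}{mu}-distributions on all subfronts}

We can now move points between two windows, even when they lie on subfronts of different dimensions. This forces all windows to assign the same marginal value to a point. Put $f_k(\xi)=\gamma_k\xi^{-1/(k-1)}$. We give all windows the same base measure $V$, so that $L=V^{1/(k-1)}$. We write $\approx$ between two quantities if the upper limit of their absolute difference as $\mu\to\infty$, taken uniformly in the base points, tends to zero as $V\to\infty$.

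\begin{lemma}[balance between windows]\label{lem:balance}
For $i=1,2$, consider a window at $u_i$ in a compact set of regular points of $P_{S_i}$, where $|S_i|=k_i\ge2$. Assume that $\|\varphi_{S_1}(u_1)-\varphi_{S_2}(u_2)\|$ is bounded away from zero. Then $\xi_i=n_i/V$ and $\xi_i'=n_i'/V$ satisfy
\[
\xi_i'\approx\xi_i,\qquad g_i/V\approx f_{k_i}(\xi_i),\qquad f_{k_1}'(\xi_1)\approx f_{k_2}'(\xi_2).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:window}(i), $c\le\xi_i'\le\xi_i\le C$ and
\[
g_i/V\ge f_{k_i}(\xi_i')-\varepsilon ,
\]
where $\varepsilon=\varepsilon(V)\to0$. For $|\tau|\le c/2$, replace both windows, using
\[
m_1=\lfloor(\xi_1+\tau)V\rfloor-d,\qquad m_2=\lfloor(\xi_2-\tau)V\rfloor-d .
\]
For large $\mu$ the replacements involve disjoint parts of $P$. They can thus be performed in succession, and their estimates add. The resulting set has at most $\mu$ points, so it is no better than $A$. By Lemma~\ref{lem:gamma}, after enlarging $\varepsilon(V)\to0$,
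\[
(g_1+g_2)/V\le f_{k_1}(\xi_1+\tau)+f_{k_2}(\xi_2-\tau)+\varepsilon .
\]
On $[c/2,2C]$ each $f_k'$ is negative and bounded away from zero, and $f_k''$ is bounded. Taking $\tau=0$ gives the first two assertions with error $O(\varepsilon)$. Taking $\tau=\pm\sqrt\varepsilon$ then gives the third with error $O(\sqrt\varepsilon)$.
\end{proof}

On the regular part of $P_S$ define the measure
\[
d\mathfrak m_S=\Bigl(\frac{\gamma_k\,\omega_S}{k-1}\Bigr)^{\frac{k-1}{k}}\Bigl(\prod_{i\in S}\nu_i\Bigr)^{\frac1k}d\sigma,\qquad k=|S|.
\]
Its total mass $M_S$ is finite, and positive by (T1).

\begin{theorem}[boundary law for magnitude and hypervolume]\label{thm:main}
Let $P\subseteq\R^d$ be a tame front, let the anchor $r$ lie strictly below $P$, and for each $\mu$ let $A$ be an optimal set. Put $\lambda=(M_{[d]}/\mu)^{d/(d-1)}$. For every $S\subseteq[d]$ with $|S|=k\ge2$, as $\mu\to\infty$,
\[
\lambda^{\frac{k-1}{k}}\sum_{v\in A_S}\delta_v\longrightarrow\mathfrak m_S\quad\text{weakly}.
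\]
In particular,
\[
\boxed{\;|A_S|\sim M_S\Bigl(\frac{\mu}{M_{[d]}}\Bigr)^{\frac{d(k-1)}{k(d-1)}}.\;}
\]
Moreover, the hypervolume gap of the subproblem satisfies
\[
\HV_{r_S}(\pi_SP)-\HV_{r_S}(\pi_SA)\sim(k-1)\,\lambda^{\frac1k}\int\frac{d\mathfrak m_S}{\omega_S}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a common marginal value.} Fix two distinct regular points $u_0,u_0'$ of $P_{[d]}$. Let $\kappa=-f_d'(n(u_0)/V)$. This number depends on $\mu$ and $V$, but it lies between two positive constants. For any $u\in\Gamma\subseteq P_S$, the point $\varphi_S(u)$ has distance at least $\|u_0-u_0'\|/2$ from $u_0$ or from $u_0'$. Apply Lemma~\ref{lem:balance} to that pair and to the pair $u_0,u_0'$. This gives $-f_k'(n(u)/V)\approx\kappa$, and hence
\begin{equation}\label{eq:local}
\frac{n'(u)}{V}\approx\Bigl(\frac{\gamma_k}{(k-1)\kappa}\Bigr)^{\frac{k-1}{k}},\qquad
\frac{g(u)}{V}\approx(k-1)\,\kappa\,\frac{n'(u)}{V}.
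\end{equation}

\emph{Step 2: averaging.} Let $\psi$ be continuous on $\R^S$, with compact support meeting $\partial D_S$ only in regular points. Let $\Omega=\{v\in D_S\setminus\dn\pi_SA:v\ge r_S\}$, whose volume is the gap in the theorem. All points of $A_S$ and of $\Omega$ have depth at most $K_0h$. For such a point $v$ near the support of $\psi$, consider the base points $u$ with $T_uv\in W$. They lie within $O(h)$ of $v$. In rescaled coordinates they fill a translate of $-Q_L$, up to an $o(1)$ change of its side length. By~\eqref{eq:J}, their measure with respect to $J\,d\sigma$ is $V+o(1)$. Fubini's theorem therefore gives
\begin{align*}
\int\psi\,\frac{n'}{V}\,J\,d\sigma&=\sum_{v\in A_S}\psi(v)+o(h^{-(k-1)}),\\
\int\psi\,\frac{g}{V}\,\frac{\beta}{\omega_S}\,J\,d\sigma&=\int_\Omega\psi\,dv+o(h).
\end{align*}
For the error terms we used Lemma~\ref{lem:crowd} and $\vol\Omega=O(h)$. With $\tilde\lambda=\kappa\beta$, inserting~\eqref{eq:local} yields
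\begin{equation}\label{eq:weak}
\tilde\lambda^{\frac{k-1}{k}}\sum_{v\in A_S}\psi(v)\approx\int\psi\,d\mathfrak m_S,\qquad
\tilde\lambda^{-\frac1k}\int_\Omega\psi\,dv\approx(k-1)\int\psi\,\frac{d\mathfrak m_S}{\omega_S}.
\end{equation}

\emph{Step 3: removing the support condition.} For $\zeta>0$ choose a function $0\le\chi\le1$ as in Step~2 that equals $1$ near the compact set $\{u\in P_S:\operatorname{dist}(u,Z)\ge\zeta\}$. The points of $A_S$ lie in $\pi_SP$ and have depth $o(1)$, so they accumulate only on $P_S$. For large $\mu$, those with $\chi<1$ thus lie within $2\zeta$ of $Z$. By Lemma~\ref{lem:tight} they are negligible as $\zeta\to0$.

For $\Omega$, consider the lines $u+\R\1$ with $u\in\partial D_S$ and $u_i>r_i$ for all $i\in S$. Each meets $\Omega$ in length $O(h)$. If $u\notin P_S$, then some $p\in P$ has $p_S\ge u$ and $p_S\neq u$. If also $u-s\1\in\Omega$, adding $p$ gains at least $c(u)s^{k-1}$. Hence $s=O(\beta^{1/(k-1)})=o(h)$ for this fixed $u$. Dominated convergence gives
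\[
\limsup_{\mu\to\infty}\ h^{-1}\int_\Omega(1-\chi)\,dv\le C\,\sigma\{u\in P_S:\operatorname{dist}(u,Z)<\zeta\},
\]
and the right side tends to zero with $\zeta$. So~\eqref{eq:weak} holds for every continuous $\psi$.

\emph{Step 4: normalization.} For $S=[d]$ and $\psi=1$, the first relation in~\eqref{eq:weak} reads $\tilde\lambda^{(d-1)/d}\mu\approx M_{[d]}$. Thus $\tilde\lambda/\lambda\approx1$, and we may replace $\tilde\lambda$ by $\lambda$ in~\eqref{eq:weak} for every $S$. Neither side then depends on $V$, so letting $V\to\infty$ completes the proof.
\end{proof}

\begin{remark}[The role of the anchor]
Neither $\mathfrak m_{[d]}$ nor $\lambda$ depends on $r$. A fixed anchor therefore has no effect on the limiting distribution of the whole population. It enters only on the proper subfronts, through the factor $\omega_S^{(k-1)/k}$. The gap formula also shows that the exponent in Theorem~\ref{thm:universal} is sharp for every $k\ge2$, because the gap is at most a constant times the additive error.
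\end{remark}

\section{Exact occupation of coordinate faces}

Theorem~\ref{thm:main} counts points close to a subfront. On transversal fronts, almost all of them have their remaining coordinates exactly equal to zero. The \emph{support} of a vector is the set of indices of its nonzero coordinates.

\begin{theorem}[points on faces]\label{thm:faces}
Let $P$ be a transversal front as in Proposition~\ref{prop:tame}(a), and let $r_j<0$ for all $j$. For $|S|=k\ge2$, the number of points of an optimal set with support exactly $S$ is asymptotic to $M_S\lambda^{-(k-1)/k}$.
\end{theorem}

\begin{proof}
Points with support $S$ project to distinct elements of $A_S$, which gives the upper bound. For the lower bound, fix $c_0>0$ and let $a\in A$ satisfy $a_S\in A_S$ and $a_i\ge c_0$ for $i\in S$. By Theorem~\ref{thm:main} it suffices to show that $a_{S^c}=0$ for large $\mu$. Suppose that $k<d$ and $\varepsilon=\max_{j\notin S}a_j>0$. Then $s=\dep_S(a_S)\ge c\varepsilon$, so $\varepsilon\le Ch_k$.

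For $T\subseteq[d]$ let $E_T$ be the set of $v\in(0,\infty)^T$ dominated by $a_T$ but not by $\pi_T(A\setminus\{a\})$. As in~\eqref{eq:shift},
\[
\beta\le\vol E(a)=\sum_T\vol(E_T)\prod_{j\notin T}|r_j| .
\]
The term $T=\emptyset$ vanishes. For any other $T\not\supseteq S$, the vector $a_T$ has depth at least $c$, so $E_T=\emptyset$ by Lemma~\ref{lem:holes}.

Let $T\supseteq S$ and $t=h_{|T|}$. We claim that $E_T\subseteq a_T-[0,Ct]^T$. Suppose $v\in E_T$ has $v_i<a_i-Ct$, and choose $j\in T\setminus\{i\}$. Since $a_i>Ct$, the vector $a_T-Cte_i+te_j$ has depth greater than $K_0t$ when $C$ is large. It is therefore dominated by the projection of a point of $A$, which cannot be $a$. That projection also dominates $v$, a contradiction.

For $T\supsetneq S$, the set $E_T$ has width at most $\varepsilon$ in one coordinate. Hence
\[
\vol E_T\le C\varepsilon\beta/h_{|T|}\le C\varepsilon\beta/h_{k+1}=o(\beta),
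\]
and so $\vol E_S\ge c\beta$. Replace $a$ by $(a_S+s\1,0)\in P$. The loss is at most $C\varepsilon\beta/h_{k+1}$. For $i\in S$, the projection of $E_S$ along $e_i$ has measure at least $c\beta/h_k$. The prism over it with $i$th coordinate in $(a_i,a_i+s]$ is newly dominated in $\R^S$, so the gain is at least $c\varepsilon\beta/h_k$. Since $h_k=o(h_{k+1})$, this contradicts optimality.
\end{proof}

\begin{corollary}[the simplex]\label{cor:simplex}
Let $P=\Delta=\{y\ge0:\sum y_i=1\}$ and $r=-\rho\1$, where $\rho=2$ for magnitude. For $k\ge2$, each open face with $k$ vertices contains asymptotically
\[
M_k\Bigl(\frac{\mu}{M_d}\Bigr)^{\frac{d(k-1)}{k(d-1)}}
\quad\text{points, where}\quad
M_k=\frac1{(k-1)!}\Bigl(\frac{\gamma_k\,\rho^{\,d-k}}{k-1}\Bigr)^{\frac{k-1}{k}} .
\]
For $d\ge3$ the fraction of boundary points has order $\mu^{-1/(d-1)^2}$. For magnitude with $d=3$, each edge contains asymptotically $2^{5/4}\gamma_3^{-1/2}\mu^{3/4}$ points, and this coefficient lies in $[2^{5/4},\sqrt6\,]$.
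\end{corollary}

\begin{proof}
Here $\nu_i=k^{-1/2}$, $\sigma(P_S)=\sqrt k/(k-1)!$, and $\omega_S=\rho^{d-k}$. Insert these values in Theorem~\ref{thm:faces} and use Lemma~\ref{lem:gamma}.
\end{proof}

\section{A receding anchor point}

So far the anchor was fixed, and the boundary held a vanishing share of the population. We now let the anchor move with $\mu$. By~\eqref{eq:mag} and~\eqref{eq:shift}, the anchor $-\rho\1$ corresponds to magnitude with all objectives multiplied by $2/\rho$. The next theorem thus also describes the effect of the scale of the metric.

\begin{theorem}[collapse onto skeleta]\label{thm:collapse}
Let $P=\Delta$ and $r=-\mu^\alpha\1$ with $\alpha>0$. Suppose that $2\le k\le d$ and
\[
\frac1{k(k-1)}<\alpha<\frac1{(k-1)(k-2)},
\]
where the upper bound is omitted for $k=2$ and the lower bound for $k=d$. Then the empirical measures $\mu^{-1}\sum_{a\in A}\delta_a$ of optimal sets converge weakly to the uniform distribution on the union $\Sigma$ of the faces with $k$ vertices.
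\end{theorem}

\begin{proof}
Let $g_T(A)=\HV_0(\pi_T\Delta)-\HV_0(\pi_TA)$. By~\eqref{eq:shift}, an optimal set minimizes $\sum_T\mu^{\alpha(k-|T|)}g_T$. The hypothesis says that $k$ is the unique minimizer of $j\alpha+1/(j-1)$ over $2\le j\le d$. Give each face in $\Sigma$ the measure $dz$, denoted by $|\cdot|$.

We first build a competitor. Include the vertices, so that $g_T=0$ for $|T|\le1$. On each face with $j\ge2$ vertices, $j\ne k$, place a Das--Dennis grid with about $\mu^{1-\eta}$ points. Then $g_T=O(\mu^{-(1-\eta)/(j-1)})$ for $|T|=j$. For small $\eta$, these weighted terms are $o(\mu^{-1/(k-1)})$. On each face in $\Sigma$ place a grid with about $\varepsilon\mu$ points. Choose finitely many disjoint closed cubes in the open faces of $\Sigma$ that miss measure at most $\varepsilon^2$. Below the missed part, the grids leave volume at most $C\varepsilon\mu^{-1/(k-1)}$ undominated. Distribute the remaining points over the cubes in proportion to their measure, using the tiled configurations of Lemma~\ref{lem:gamma}. These lie within $o(1)$ of the cubes, hence in $\Delta$. Letting $\varepsilon\to0$, we find that optimal sets satisfy
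\begin{equation}\label{eq:upper}
\limsup_{\mu\to\infty}\ \mu^{1/(k-1)}\sum_{|T|=k}g_T(A)\le\gamma_k|\Sigma|^{k/(k-1)} .
\end{equation}

Let $\theta$ be a weak limit of a subsequence of the empirical measures. Let $\xi$ be the density of the absolutely continuous part of its restriction to $\Sigma$. Take a closed cube $Q$ in the open face with support $T$, where $|T|=k$. Since $g_T(A)\to0$, the undominated layer below $Q$ has thickness $o(1)$. A point of $\Delta$ whose projection dominates a vector within $o(1)$ of $Q$ is itself within $o(1)$ of $Q$. So this layer is determined by at most $(\theta(Q)+o(1))\mu$ points. Raising their projections to the hyperplane of the face only shrinks the layer. By the definition of $\gamma_k$, its volume is therefore at least
\[
\gamma_k|Q|^{k/(k-1)}\bigl((\theta(Q)+o(1))\mu\bigr)^{-1/(k-1)} .
\]
Sum over the cubes of a grid that lie in the open faces, and let the mesh tend to zero. Differentiation of measures, Fatou's lemma, and~\eqref{eq:upper} give
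\[
\int_\Sigma\xi^{-1/(k-1)}\,dz\le|\Sigma|^{k/(k-1)} .
\]
Since $\int_\Sigma\xi\,dz\le1$, Jensen's inequality forces $\xi=1/|\Sigma|$ almost everywhere. This density has total mass one, so it describes all of $\theta$.
\end{proof}

\begin{remark}
The thresholds $\frac12,\frac16,\frac1{12},\dots$ do not depend on $d$. The limit lives on the edges for $\alpha>\frac12$, on the triangles for $\frac16<\alpha<\frac12$, and so on.
\end{remark}

\section{The Das--Dennis conjecture}

We finally return to the grids $G_H=\Delta\cap\frac1H\mathbb Z^d$. They have order $\mu^{(k-1)/(d-1)}$ points on a face with $k$ vertices. By Corollary~\ref{cor:simplex} the optimal exponent is $d/k$ times as large, so large grids are not optimal when $d\ge3$. The conjecture in~\cite[Section~12]{Emmerich} is local. For $p\in G_H$ and a direction $v$ with $p+\varepsilon v\in\Delta$ for small $\varepsilon>0$, put
\[
\Psi(\varepsilon)=\Mag\bigl((G_H\setminus\{p\})\cup\{p+\varepsilon v\}\bigr)-\Mag(G_H).
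\]
For $d=3$ and $H\ge2$, the conjecture asserts that $\Psi$ has a negative linear term at vertices, and that $\Psi(\varepsilon)=-c_{p,v}\,\varepsilon^2+o(\varepsilon^2)$ with $c_{p,v}\ge0$ at all other points.

\begin{proposition}[first and second variation at the grid]\label{prop:DD}
If $p\in G_H$ has support $S$, then
\[
\Psi(\varepsilon)=-\frac{H-\frac12}{(2H)^{|S|}}\Bigl(\sum_{j\notin S}v_j\Bigr)\varepsilon+O(\varepsilon^2).
\]
If $d\ge3$ and $H\ge3$, then $p=\frac1H(1,H-2,1,0,\dots,0)$ and $v=(1,1,-2,0,\dots,0)$ give
\[
\Psi(\varepsilon)\ge\Bigl(\frac14-\frac3{8H}\Bigr)\varepsilon^2-\frac{\varepsilon^3}{4}>0
\]
for small $\varepsilon>0$. Thus the vertex part of the conjecture holds, and the other part fails for every $H\ge3$.
\end{proposition}

\begin{proof}
Use $\Mag=2^{-d}\HV_{-2\cdot\1}$ and consider $-2\cdot\1\le y\le p+\varepsilon v$. If $y_i>p_i-1/H$ for all $i\in S$, then no point of $G_H\setminus\{p\}$ dominates $y$. These $y$ form a box of volume
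\[
\prod_{i\in S}\Bigl(\frac1H+\varepsilon v_i\Bigr)\prod_{j\notin S}(2+\varepsilon v_j).
\]
Suppose instead that $y_i\le p_i-1/H$ for some $i\in S$. If $y$ exceeds $p$ in at most one coordinate, then one of the grid points $p+(e_j-e_i)/H$ with $j\ne i$ dominates it. The remaining $y$ have volume $O(\varepsilon^2)$. Expanding the product and using $\sum v_i=0$ gives the first formula. At a vertex, every nonzero feasible direction has $\sum_{j\notin S}v_j>0$.

For the stated $p$ and $v$, the volume of the box changes by $-2^{d-3}(3\varepsilon^2/H+2\varepsilon^3)$. In addition, $p+\varepsilon v$ dominates the column
\[
(p_1,p_1+\varepsilon]\times(p_2,p_2+\varepsilon]\times[-2,0]^{d-2},
\]
which has volume $2^{d-2}\varepsilon^2$ and is disjoint from the box. No grid point dominates any part of this column, since its first two coordinates would sum to at least $(H+1)/H$. Dividing by $2^d$ gives the bound.
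\end{proof}

\begin{remark}
This accounts for the computations in~\cite{Emmerich}. No feasible move of a point improves the grid to first order, so gradient ascent has no reason to leave it. The improving direction $(1,1,-2)$ is visible only at second order, and the non-vertex tests there used $(1,-1,0)$.
\end{remark}

\section{Conclusion}

A set that maximizes magnitude, or hypervolume with an anchor strictly below the front, approximates all subproblems at once. It resolves those with fewer objectives on finer scales. On tame fronts one number $\lambda$ governs all these scales and determines the count, density, and gap on every subfront. This is useful when objectives may later be discarded. It also has a cost: on the simplex the share of boundary points decays only like $\mu^{-1/(d-1)^2}$, compared with $\mu^{-1/(d-1)}$ for a uniform grid.

Several questions are not answered here. We bound the constants $\gamma_k$ for $k\ge3$ but do not evaluate them, and we give no rate of convergence in Theorem~\ref{thm:main}. The threshold values of $\alpha$ in Theorem~\ref{thm:collapse} are left open. For fronts that are not tame, such as the inverted simplex with $d\ge3$, we obtain only the upper bound of Theorem~\ref{thm:universal}.

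\begin{thebibliography}{99}
\bibitem{ABB} A.~Auger, J.~Bader, and D.~Brockhoff. Theoretically investigating optimal $\mu$-distributions for the hypervolume indicator: First results for three objectives. In \emph{PPSN XI}, 2010.
\bibitem{ABBZ} A.~Auger, J.~Bader, D.~Brockhoff, and E.~Zitzler. Theory of the hypervolume indicator: Optimal $\mu$-distributions and the choice of the reference point. In \emph{FOGA}, 2009.
\bibitem{BF} K.~Bringmann and T.~Friedrich. The maximum hypervolume set yields near-optimal approximation. In \emph{GECCO}, 2010.
\bibitem{Brockhoff} D.~Brockhoff. Optimal $\mu$-distributions for the hypervolume indicator for problems with linear bi-objective fronts: Exact and exhaustive results. In \emph{SEAL}, 2010.
\bibitem{DasDennis} I.~Das and J.~E. Dennis. Normal-boundary intersection: A new method for generating the Pareto surface in nonlinear multicriteria optimization problems. \emph{SIAM J. Optim.} 8, 1998.
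\bibitem{Emmerich} M.~T.~M. Emmerich. The magnitude of dominated sets: A Pareto compliant indicator grounded in metric geometry. arXiv:2604.18147, 2026.
\bibitem{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{Gruber} P.~M. Gruber. Optimum quantization and its applications. \emph{Adv. Math.} 186, 2004.
\bibitem{Ishibuchi} H.~Ishibuchi, R.~Imada, Y.~Setoguchi, and Y.~Nojima. Hypervolume subset selection for triangular and inverted triangular Pareto fronts of three-objective problems. In \emph{FOGA}, 2017.
\bibitem{Shang} K.~Shang, H.~Ishibuchi, W.~Chen, Y.~Nan, and W.~Liao. Hypervolume-optimal $\mu$-distributions on line/plane-based Pareto fronts in three dimensions. arXiv:2104.09736, 2021.
\bibitem{WB} M.~T. Wittmann and N.~Boehmer. Understanding Pareto compliant quality indicators via axiomatic analysis. arXiv:2612.23361, 2026.
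\end{thebibliography}

\end{document}
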